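# Oracle-Efficient Popularity Regression for Sparse Latent Space Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The popularity regression-based latent space model of Gao, Huang, Pan and Wang (2026) relates the popularity of a node to its covariates. For a network with $N$ nodes and average degree of order $N^\delta$, those authors obtain asymptotically normal estimators with rate $N^{(1+\delta)/2}$. Their theory requires $\delta<1/2$ and an infinitely smooth, one-dimensional latent density, and it leaves efficiency open. We find the smallest possible asymptotic covariance and construct a polynomial-time estimator that attains it for every $\delta\in(0,1)$. The latent dimension is arbitrary, and the unknown latent density need only be Hölder continuous with some positive exponent. The covariance equals that of an oracle who observes all latent positions. In the original Gaussian model, it is less than half the covariance of the reciprocity-based estimator, for every coefficient vector and covariate distribution. We also prove that the oracle covariance is unattainable in the Gaussian model when $\delta=0$.

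**Keywords:** Asymptotic Efficiency; Bias Correction; Incidental Parameters; Latent Space Model; Popularity Regression

## 1. INTRODUCTION

Links in a network are dependent, and nodes differ widely in how many links they attract. The latent space model of Hoff et al. (2002) explains the dependence through unobserved positions, with nearby nodes more likely to be linked. A Gaussian link function makes many network properties explicit (Rastelli et al., 2016). Chang et al. (2019) account for differences in degree by giving this function a node-specific width, called the popularity.

Much of the frequentist theory for latent space models concerns inner-product specifications (Ma et al., 2020; Li et al., 2023; Xie and Xu, 2023; Tian et al., 2026). Prates et al. (2026) conjecture asymptotic normality of a joint likelihood estimator in a class that includes distance models, and prove it for a Gaussian additive model. Gao, Li and Zheng (2026) establish efficiency of integrated likelihood in sparse logistic networks with additive random effects. These results do not cover networks that are sparse because the connection radius shrinks.

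That setting is studied by Gao, Huang, Pan and Wang (2026), hereafter GHPW. Their popularity regression-based latent space model (PoRe-LSM) makes log popularity linear in nodal covariates, with coefficient $\beta$. Let the average degree be of order $N^\delta$. Their strongest results, Theorems 3–6, show that estimators based on reciprocity, transitivity and common neighbors are asymptotically normal at rate $N^{(1+\delta)/2}$ when $\delta<1/2$. These theorems are stated for one-dimensional positions whose density is normal or has integrable derivatives of all orders. GHPW argue informally that the rate cannot be improved. They give no efficiency bound.

We determine the efficiency bound and attain it for all $\delta\in(0,1)$, in every fixed latent dimension and for every Hölder continuous latent density. The estimator is asymptotically as accurate as the best regular estimator that knows the positions. The reciprocity-based estimator, which is the most accurate one in Table 1 of GHPW, always has more than twice its asymptotic covariance. We also show that the restriction $\delta>0$ is necessary for oracle efficiency.

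The main obstacle is an incidental parameter problem (Neyman and Scott, 1948). Each position is learned from about $N^\delta$ links. Plugging in estimated positions can therefore be expected to cause a bias of order $N^{-\delta}$, which exceeds the target standard error for every $\delta<1$. We embed small neighborhoods separately and remove this bias to an increasing order.

Several ingredients are known. Sarkar et al. (2010) and Huang et al. (2024) use common neighbors to learn latent distances, and Shang and Ruml (2004) apply multidimensional scaling to local patches. Bias removal by Taylor expansion and sample splitting is developed by Robins et al. (2008), Koltchinskii and Li (2023) and Bonhomme et al. (2024). Our recursion is closest to Bonhomme et al. (2026), who combine independent copies, a left inverse of the Jacobian and rooted trees. The main new ingredient is a convolution identity that splits the oracle score into local pieces, each insensitive to errors in the positions. Together with an explicit left inverse, it makes the variance of the entire bias correction negligible.

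Section 2 describes the model, the oracle information and the convolution identity. Section 3 constructs the estimator and states its efficiency. Section 4 treats the comparison with reciprocity and the case of bounded degree. Section 5 concludes, and all proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Model and Notation

We observe covariates $\mathbb X=(X_1,\dots,X_N)$ in $\mathbb R^p$ and a directed adjacency matrix $A=(a_{ij})$ with $a_{ii}=0$. The positions $\mathbb Z=(Z_1,\dots,Z_N)$ in $\mathbb R^d$ are unobserved and have density $f$. The dimensions $p$ and $d$ are fixed and known. Given $(\mathbb X,\mathbb Z)$, the links are independent Bernoulli variables with means
$$
p_{ij}=\exp\Big(-\frac{|Z_i-Z_j|^2}{2\gamma_j^2}\Big),\qquad \log\gamma_j=\alpha_N+X_j^\top\beta, \tag{2.1}
$$
where $|\cdot|$ is the Euclidean norm. The intercept $\alpha_N\to-\infty$ is unknown. Write
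$$
\rho=e^{\alpha_N},\quad n=N\rho^d,\quad z_i=Z_i/\rho,\quad g(x)=e^{x^\top\beta},\quad g_j=g(X_j),\quad t_{ij}=|z_i-z_j|^2/g_j^2 .
$$
Then $p_{ij}=e^{-t_{ij}/2}$, and the average degree is of order $n$.

### 2.2. Oracle Information in PoRe-LSM

Suppose for the moment that $\mathbb Z$ is observed. The score of $a_{ij}$ for $\log\gamma_j$ is $w(t_{ij})(a_{ij}-p_{ij})$, where $w(t)=t/(1-e^{-t/2})$ and $w(0)=2$. Define
$$
\mu=\frac{E\{g(X)^dX\}}{E\{g(X)^d\}},\qquad \Sigma=E\{g(X)^d(X-\mu)(X-\mu)^\top\}.
$$
After the intercept is projected out, the score for $\beta$ and its normalized information are
$$
S_N=\sum_{i\ne j}(X_j-\mu)w(t_{ij})(a_{ij}-p_{ij}),\qquad \mathbf I=\kappa_d\|f\|_2^2\,\Sigma; \tag{2.2}
$$
see Lemma 1 in Appendix S1. Here
$$
\kappa_d=\int_{\mathbb R^d}\frac{|u|^4}{e^{|u|^2/2}-1}\,du=(2\pi)^{d/2}d(d+2)\,\zeta(2+d/2),
$$
where $\zeta$ is the Riemann zeta function. The last equality follows by expanding the integrand as $\sum_{m\ge1}|u|^4e^{-m|u|^2/2}$.

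### 2.3. Local Orthogonality in PoRe-LSM

We next split the weights in (2.2) into local pieces. Let $\ell$ be a large integer. Write $E_\ell$ for expectation when covariates follow the law of $X$ given $|X|\le\ell$, and $\mu_\ell$ for the corresponding value of $\mu$. Define
$$
w_\ell(t)=w(t)\min\{1,(\ell-t)_+\},\qquad G(t)=\frac12\int_t^\infty w_\ell(t')e^{-t'/2}dt',\qquad G_x(u)=G\big(|u|^2/g(x)^2\big).
$$
The function $G_x$ is nonnegative and vanishes for $|u|\ge\sqrt\ell\,g(x)$. With $t=|u|^2/g(x)^2$,
$$
\nabla G_x(u)=-w_\ell(t)e^{-t/2}u/g(x)^2. \tag{2.3}
$$
Thus $\nabla G_x$ is the weighted derivative of a link probability with respect to the sender's position. Let $X'$ be an independent copy of $X$, and put
$$
\chi(x,u)=\frac{E_\ell\{(x-X')G_{X'}(u)\}}{E_\ell\int G_{X'}(u')\,du'} .
$$
Writing $*$ for convolution, we have
$$
\int\chi(x,u)\,du=x-\mu_\ell,\qquad E_\ell\{\chi(X,\cdot)*G_X\}=0. \tag{2.4}
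$$
The first identity holds because $\int G_x$ is proportional to $g(x)^d$. The second holds because $(X-X')\,G_{X'}*G_X$ changes sign when $X$ and $X'$ are exchanged.

Around a node $c$, we will weight the link $(i,j)$ in proportion to $w_\ell(t_{ij})\chi(X_j,z_j-z_c)$. By the first identity, summing over $c$ recovers the oracle weight. By the second, errors in the positions cancel to first order within each piece.

## 3. PARAMETER ESTIMATION

The estimator has one tuning parameter, a deterministic integer $\ell=\ell_N\to\infty$ with $\ell=o(\log\log N)$. We retain the nodes in $V=\{j:|X_j|\le\ell\}$ and divide them, in order of their labels, into the following folds.

- There is a pilot fold $V_{\rm pil}$, and a fold $V_v$ for each word $v$ of length $1,\dots,\ell$ over the alphabet $\{1,\dots,\ell\}$. Each has $\lfloor\ell^{-\ell-2}|V|\rfloor$ nodes.
- The remaining nodes form the main fold $V_0$, so that $|V_0|/|V|\to1$.

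The data of a fold are its rows of $A$. If any step below is undefined, the final estimator is set to zero.

### 3.1. A Pilot Estimator

Let $\eta=|V_{\rm pil}|/|V|$, $D_j=\sum_{k\in V_{\rm pil}}a_{kj}$ and $D_{ij}=\sum_{k\in V_{\rm pil}}a_{ki}a_{kj}$. We start from a variant of the pseudo-likelihood estimator of GHPW,
$$
\widehat\beta_0=\arg\min_b\Big\{\log\sum_{j\in V}e^{dX_j^\top b}-d\,b^\top\frac{\sum_{j\in V}D_jX_j}{\sum_{j\in V}D_j}\Big\}.
$$
Set $\widehat g_j=\exp(X_j^\top\widehat\beta_0)$. The local intensity $\lambda_j=|V|\rho^df(Z_j)$ and the squared distance $|z_i-z_j|^2$ are estimated by
$$
\widehat\lambda_j=\frac{D_j}{\eta(2\pi\widehat g_j^2)^{d/2}},\qquad
\widehat q_{ij}=-2(\widehat g_i^2+\widehat g_j^2)\log\Big\{\Big(1+\frac{\widehat g_i^2}{\widehat g_j^2}\Big)^{d/2}\frac{D_{ij}}{D_i}\Big\}.
$$
We put $\widehat q_{ii}=0$, and $\widehat q_{ij}=\infty$ if $i\ne j$ and $D_{ij}=0$.

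Call $c\in V$ a *center* if $\widehat\lambda_c\ge(\ell|V|)^{-1}\sum_{j\in V}\widehat\lambda_j$. Its *chart* is
$$
B_c=\{j\in V:\widehat q_{cj}\le\ell^2\exp(2\ell|\widehat\beta_0|)\}.
$$
For $i,j\in B_c$, let $\widehat\Gamma_{ij}=(\widehat q_{ci}+\widehat q_{cj})/2-(\widehat q_{ij}+\widehat q_{ji})/4$. Choose the set $\mathcal A\subset B_c$ of $d$ nodes that maximizes the smallest eigenvalue of $\widehat\Gamma_{\mathcal A\mathcal A}$. The coordinates of node $j$ in the chart are $y_j=\widehat\Gamma_{\mathcal A\mathcal A}^{-1/2}\widehat\Gamma_{\mathcal Aj}$.

### 3.2. Bias Correction Within a Chart

Fix a center $c$ and suppress it from the notation. We describe the pilot errors by $\vartheta=(b,\Delta)$, where $b\in\mathbb R^p$ and $\Delta=(\Delta_j)_{j\in B_c}$ with $\Delta_j\in\mathbb R^d$. Define
$$
P_{ij}(\vartheta)=\exp\big\{-|y_i-y_j+\Delta_i-\Delta_j|^2e^{-2X_j^\top b}/(2\widehat g_j^2)\big\}.
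$$
Let $\widehat p_{ij}=P_{ij}(0)$ and $\widehat t_{ij}=|y_i-y_j|^2/\widehat g_j^2$. Let $P^{(k)}_{ij}$ be the $k$th derivative at zero divided by $k!$, viewed as a symmetric $k$-linear form. Then
$$
P^{(1)}_{ij}[\vartheta]=\widehat p_{ij}\widehat g_j^{-2}\big\{|y_i-y_j|^2X_j^\top b-(y_i-y_j)^\top(\Delta_i-\Delta_j)\big\}. \tag{3.1}
$$
The higher-order terms are collected in $Q_{ij}[\vartheta^1,\dots,\vartheta^\ell]=\sum_{k=2}^\ell P^{(k)}_{ij}[\vartheta^1,\dots,\vartheta^k]$.

The map (3.1) does not detect displacements in the space of infinitesimal rigid motions
$$
\mathcal R=\{(\Omega y_j+u)_{j\in B_c}:\Omega^\top=-\Omega,\ u\in\mathbb R^d\}.
$$
Apart from these, it can be inverted using any one fold. For a word $v$, let $W=V_v\cap B_c$ and $\xi_k=(1,y_k^\top,|y_k|^2,X_k^\top)^\top$. Denote by $\omega_k\in\mathbb R^d$, $\phi_k\in\mathbb R$ and $\psi_k\in\mathbb R^p$ the last three blocks of $(\sum_{i\in W}\xi_i\xi_i^\top)^{-1}\xi_k$.

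For an array $m=(m_{kj}:k\in W,\ j\in B_c\setminus\{k\})$, put $m'_{kj}=\widehat g_j^2m_{kj}/\widehat p_{kj}$ and $m'_{kk}=0$. Compute
$$
b^*=\sum_{k,j\in W}\phi_k\psi_jm'_{kj},\qquad
u_j=\sum_{k\in W}\omega_k\big(m'_{kj}-|y_k-y_j|^2X_j^\top b^*\big),\qquad
u'_j=u_j-\frac12\Big(\sum_{k\in W}u_k\omega_k^\top\Big)y_j .
$$
Let $\Delta^*$ be the orthogonal projection of $(u'_j)_{j\in B_c}$ onto $\mathcal R^\perp$. This defines a linear map $L_vm=(b^*,\Delta^*)$.

Set $\widehat\vartheta_v=0$ for words of length $\ell+1$. For words of length $\ell,\ell-1,\dots,1$ in turn, define
$$
\widehat\vartheta_v=L_v\big(a-\widehat p-Q[\widehat\vartheta_{v1},\dots,\widehat\vartheta_{v\ell}]\big). \tag{3.2}
$$
The arguments of $Q$ are computed from disjoint sets of rows, so their products carry no bias from correlated errors.

### 3.3. An Efficient Estimator

The sample versions of the weights in Section 2.3 are
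$$
H_{cij}=\frac{w_\ell(\widehat t_{ij})}{\widehat\lambda_c}\cdot
\frac{\sum_{k\in V}(X_j-X_k)G(|y_j|^2/\widehat g_k^2)}{\sum_{k\in V}\widehat g_k^{\,d}\int G(|u|^2)\,du}.
$$
Let $\sum^c$ denote summation over $i\in V_0\cap B_c$ and $j\in B_c\setminus\{i\}$. With $\vartheta^1=(b^1,\Delta^1)$, put
$$
\Xi_c[\vartheta^1,\dots,\vartheta^\ell]=\sum\nolimits^cH_{cij}\big\{P^{(1)}_{ij}[(0,\Delta^1)]+Q_{ij}[\vartheta^1,\dots,\vartheta^\ell]\big\}.
$$
Summing over all centers, define $J=\sum_c\sum^cH_{cij}\widehat t_{ij}\widehat p_{ij}X_j^\top$ and
$$
\widehat\beta_{\rm eff}=\widehat\beta_0+J^{-1}\sum_c\Big\{\sum\nolimits^cH_{cij}(a_{ij}-\widehat p_{ij})-\Xi_c[\widehat\vartheta_1,\dots,\widehat\vartheta_\ell]\Big\}. \tag{3.3}
$$
We work under two conditions.

**(C1)** (Covariates and Positions) The $X_i$ are i.i.d. with nonsingular covariance, and $Ee^{X^\top b}<\infty$ for every $b$. The $Z_i$ are i.i.d. and independent of $\mathbb X$. Their density satisfies $|f(z)-f(z')|\le C_f|z-z'|^s$ on $\mathbb R^d$, for some $s\in(0,1]$ and $C_f<\infty$.

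**(C2)** (Density Level) $n=C_\alpha N^\delta\{1+o(1)\}$ for some $C_\alpha>0$ and $\delta\in[0,1)$.

The moment condition is that of GHPW, who use the independence and nonsingularity implicitly. Their latent densities satisfy (C1) with $s=1$. For $d=1$, (C2) is their density condition without the restriction $\delta<1/2$.

**Theorem 1 (Asymptotic Properties of the Efficient Estimator).** *Suppose (C1) and (C2) hold with $\delta\in(0,1)$. Then*
$$
\sqrt{Nn}\,(\widehat\beta_{\rm eff}-\beta)=\mathbf I^{-1}S_N/\sqrt{Nn}+o_p(1), \tag{3.4}
$$
*and $J/(Nn)\to_p\mathbf I$. In particular,*
$$
N^{(1+\delta)/2}(\widehat\beta_{\rm eff}-\beta)\xrightarrow{d}N(0,C_\alpha^{-1}\mathbf I^{-1}).
$$

Appendix S2.1 contains the proof. The diagonal of $J^{-1}$ gives consistent squared standard errors. Neither the estimator nor these standard errors require $\alpha_N$, $\delta$, $f$ or $s$.

**Remark 1.** There are $N^{o(1)}$ folds, and each form $P^{(k)}_{ij}$ with $k\le\ell$ has $N^{o(1)}$ coefficients. Apart from one convex minimization in $p$ variables and some one-dimensional integrals, (3.3) is an explicit computation with polynomially many operations.

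### 3.4. The Efficiency Bound

For $(h_0,h)\in\mathbb R\times\mathbb R^p$, let $P_{h_0,h}$ be the law with intercept $\alpha_N+h_0/\sqrt{Nn}$ and coefficient $\beta_h=\beta+h/\sqrt{Nn}$. An estimator $\widetilde\beta$ is *regular* if $\sqrt{Nn}(\widetilde\beta-\beta_h)$ has the same limit law under every $P_{h_0,h}$.

**Theorem 2 (Efficiency Bound).** *Suppose (C1) and (C2) hold. Let $\widetilde\beta$ be any estimator, which may use $\mathbb Z$ and $f$ as well as $(A,\mathbb X)$.*

1. *If $\widetilde\beta$ is regular, its limit law is the convolution of $N(0,\mathbf I^{-1})$ with another law. It equals $N(0,\mathbf I^{-1})$ only if $\widetilde\beta$ has the expansion (3.4).*
2. *For every continuous loss $\mathcal L\ge0$ with convex, symmetric sublevel sets,*
$$
\lim_{M\to\infty}\liminf_{N\to\infty}\sup_{|h_0|+|h|\le M}E_{h_0,h}\,\mathcal L\{\sqrt{Nn}(\widetilde\beta-\beta_h)\}\ge E\,\mathcal L\{N(0,\mathbf I^{-1})\}.
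$$
3. *If $\delta>0$, then $\widehat\beta_{\rm eff}$ is regular with limit law $N(0,\mathbf I^{-1})$.*

The proof is in Appendix S2.2. Part 2 establishes the rate optimality suggested by GHPW, including at $\delta=0$. Parts 1 and 3 show that for $\delta>0$, no regular estimator improves on $\widehat\beta_{\rm eff}$, whatever network statistics it uses.

## 4. SOME EXTENSIONS

### 4.1. Comparison with the Reciprocity-Based Estimator

Let $d=1$ and let $f$ be standard normal. Then $\mathbf I=3\zeta(5/2)\Sigma/\sqrt2$. For $\delta<1/2$, Theorem 3 of GHPW states that their reciprocity-based estimator satisfies
$$
\sqrt{Nn}(\widehat\beta_{\rm re}-\beta)\xrightarrow{d}N(0,\mathbf V_{\rm re}),\qquad \mathbf V_{\rm re}=\mathbf H_{\rm re}^{-1}\mathbf M_{\rm re}\mathbf H_{\rm re}^{-1}.
$$
Put $\pi_k=g_k/(g_1^2+g_2^2)^{1/2}$ for $k=1,2$, and $\mathbf D=(X_1-X_2)(X_1-X_2)^\top$. Their matrices can be written as
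$$
\mathbf H_{\rm re}=2^{-1/2}E\{g_1\pi_2^3(1+\pi_1)\mathbf D\},\qquad
\mathbf M_{\rm re}=2^{-1/2}E\{g_1\pi_2^3(\pi_1+\pi_2^2)\mathbf D\}. \tag{4.1}
$$

**Theorem 3 (Gain over Reciprocity).** *In this setting, for every $\beta$ and every covariate law satisfying (C1),*
$$
\mathbf V_{\rm re}\succeq\tfrac32\zeta(5/2)\,\mathbf I^{-1}\succ2\,\mathbf I^{-1}.
$$
*At $\beta=0$, $\mathbf V_{\rm re}=3(2-\sqrt2)\zeta(5/2)\,\mathbf I^{-1}\approx2.36\,\mathbf I^{-1}$.*

The proof is in Appendix S2.3. Thus, for $0<\delta<1/2$, Theorem 1 more than halves the asymptotic variance of every linear combination of the coefficients.

### 4.2. Networks with Bounded Average Degree

When $\delta=0$, each position affects only a bounded number of links on average. Not observing the positions then has a first-order cost.

**Theorem 4 (Necessity of Diverging Degree).** *Suppose (C1) and (C2) hold with $\delta=0$ and $Z_i\sim N(0,I_d)$. No regular estimator based on $(A,\mathbb X)$ has limit law $N(0,\mathbf I^{-1})$.*

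The proof is in Appendix S2.4. In the Gaussian model with $\delta\in[0,1)$, oracle efficiency is therefore attainable exactly when $\delta>0$.

## 5. CONCLUDING REMARKS

Three questions remain. First, at $\delta=0$ the optimal rate is now known, but the efficiency bound for the observed data is not. Second, our results are asymptotic and we report no simulations. The construction uses about $\ell^\ell$ folds, so a practical version would need to reuse rows more economically. Third, our proofs use independence of covariates and positions, and the bound under dependence would be of interest.

## APPENDIX

### S1. Auxiliary Results

Constants $C$ depend only on the fixed model quantities. A Hölder continuous density is bounded, and we use this throughout. Write $\widetilde X_j=(1,X_j^\top)^\top$ and
$$
\widetilde S_N=\sum_{i\ne j}\widetilde X_jw(t_{ij})(a_{ij}-p_{ij}),\qquad \widetilde{\mathbf I}=\kappa_d\|f\|_2^2E\{g(X)^d\widetilde X\widetilde X^\top\}.
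$$

**Lemma 1.** *Under (C1) and (C2), $\widetilde S_N/\sqrt{Nn}\xrightarrow{d}N(0,\widetilde{\mathbf I})$, and the second moments converge. For $\widetilde h=(h_0,h^\top)^\top$, the likelihood ratio of $(A,\mathbb X,\mathbb Z)$ satisfies*
$$
\log\frac{dP_{h_0,h}}{dP_{0,0}}=\frac{\widetilde h^\top\widetilde S_N}{\sqrt{Nn}}-\frac12\widetilde h^\top\widetilde{\mathbf I}\widetilde h+o_p(1).
$$

*Proof.* Let $\varphi$ have polynomial growth and let $K$ be bounded and integrable. We claim that
$$
\frac1{Nn}\sum_{i\ne j}\varphi(X_j)K\Big(\frac{z_i-z_j}{g_j}\Big)\to\|f\|_2^2\,E\{\varphi(X)g(X)^d\}\int K\quad\text{in }L^2. \tag{S.1}
$$
Given $(X_j,Z_j)$, the factor $K$ has mean $\rho^dg_j^d\int K(u)f(Z_j+\rho g_ju)\,du$. Dominated convergence gives convergence of the expectation. In the variance of the sum, terms sharing two indices contribute $O(N^2\rho^d)$, and terms sharing one contribute $O(N^3\rho^{2d})$. Both are $o(N^2n^2)$, which proves (S.1).

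By (S.1), the covariance of $\widetilde S_N/\sqrt{Nn}$ given $(\mathbb X,\mathbb Z)$ tends to $\widetilde{\mathbf I}$ in $L^2$. The conditional fourth moments of its summands add up to $O_p\{(Nn)^{-1}\}$. Lyapunov's theorem gives the first assertion.

Let $l_{ij}(\sigma)$ be the log-likelihood of $a_{ij}$ when $\log\gamma_j$ is shifted by $\sigma$. With $t=t_{ij}e^{-2\sigma}$,
$$
l'_{ij}(\sigma)=a_{ij}t-(1-a_{ij})\,t/(e^{t/2}-1).
$$
Hence $|l''_{ij}|+|l'''_{ij}|\le C(a_{ij}t_{ij}+e^{-t_{ij}/4})$ for $|\sigma|\le0.1$. Also, $l''_{ij}(0)$ has conditional mean $-w(t_{ij})^2p_{ij}(1-p_{ij})$.

The shifts $\sigma_j=\widetilde X_j^\top\widetilde h/\sqrt{Nn}$ satisfy $\max_j|\sigma_j|=o_p(1)$. Expand $\sum_{i\ne j}l_{ij}(\sigma_j)$ to second order. By (S.1), the quadratic term has conditional mean $-\widetilde h^\top\widetilde{\mathbf I}\widetilde h/2+o_p(1)$ and conditional variance $O_p\{(Nn)^{-1}\}$. The remainder is $O_p\{(Nn)^{-1/2}\}$. ∎

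**Conventions.** For the rest of S1 and in S2.1, assume $\delta\in(0,1)$ and take $N$ large. Put
$$
\epsilon=\rho^s+\sqrt{(\log N)/n}.
$$
Then $n^{-1/2}\le\epsilon\le N^{-c_0}$ for some $c_0>0$. The symbol $\Lambda$ denotes a deterministic quantity $\exp(e^{C\ell})$, where $C$ may change between occurrences. Since $\ell=o(\log\log N)$, we have $\Lambda=N^{o(1)}$. Both $x\lesssim y$ and $x=O_\ell(y)$ mean $|x|\le\Lambda y$, uniformly over nodes, charts and folds.

**Concentration.** We have $|V|/N\to_p1$. Condition on $V$ with $|V|\ge N/2$. The folds are then fixed, and the retained pairs $(X_k,Z_k)$ are i.i.d.

Let $W$ be a fold or $V$ itself, and let $c\in V$. Let the function $F$ depend on the covariates and positions of $c$ and at most one other node, with $|F(x,z)|\le\Lambda e^{-|z-z_c|^2/\Lambda}$ for $|x|\le\ell$. With probability at least $1-N^{-4}$,
$$
\sum_{k\in W}F(X_k,z_k)=\frac{|W|}{|V|}\lambda_c\int E_\ell F(X,z)\,dz+O_\ell(n\epsilon). \tag{S.2}
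$$
To see this, condition on the distinguished nodes, whose terms are $O_\ell(1)$. The other terms are independent with mean $\rho^d\int E_\ell F(X,z)f(\rho z)\,dz$. Replacing $f(\rho z)$ by $f(Z_c)$ changes the total by $O_\ell(n\rho^s)$. The variances add up to $O_\ell(n)$, so Bernstein's inequality bounds the deviation by $O_\ell(\sqrt{n\log N})$.

We use (S.2) for $O(N^2)$ choices of $(F,W)$. We also use two further bounds. Given $(\mathbb X,\mathbb Z)$, Bernstein's inequality puts all $D_j$ and $D_{ij}$ within $O_\ell(n\epsilon)$ of their means. Hoeffding's inequality gives error $O_\ell(\epsilon)$ for each of the $O(N^2)$ averages over $V$ that appear below, whose terms are bounded by $\Lambda$.

Let $\mathcal F$ be generated by $\mathbb X$, $\mathbb Z$ and the pilot rows. All these bounds hold on an $\mathcal F$-measurable event whose probability tends to one. Lemmas 2–5 are stated on this event.

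For local parameters and arrays, define
$$
\|\vartheta\|_\infty=|b|+\max_j|\Delta_j|,\quad \|\vartheta\|_1=|b|+\frac1n\sum_j|\Delta_j|,\quad
\|m\|_\infty=\max_{k,j}|m_{kj}|,\quad \|m\|_1=\frac1{n^2}\sum_{k,j}|m_{kj}|.
$$
Let $R=\ell e^{\ell|\beta|}$.

**Lemma 2 (Pilot).**

*(a) $|\widehat\beta_0-\beta|\lesssim\epsilon$ and $|\widehat\lambda_j-\lambda_j|\lesssim n\epsilon$. Every center has $\lambda_c\ge n/\Lambda$. Every $j\in V$ with $f(Z_j)\ge2\|f\|_2^2/\ell$ is a center.*

*(b) $B_c$ contains every $j\in V$ with $|z_j-z_c|\le R/2$, and none with $|z_j-z_c|>2R$. Each chart has $O_\ell(n)$ nodes, and each node lies in $O_\ell(n)$ charts.*

*(c) $y_j=O_c(z_j-z_c)+O_\ell(\epsilon)$ for an orthogonal matrix $O_c$. Moreover, $\sum_{k\in V_v\cap B_c}\xi_k\xi_k^\top\succeq(n/\Lambda)I$.*

*(d) In each chart there is an $\mathcal F$-measurable $\vartheta^\circ=(\beta-\widehat\beta_0,\Delta^\circ)$ with $\Delta^\circ\perp\mathcal R$, $\|\vartheta^\circ\|_\infty\lesssim\epsilon$ and $p_{ij}=P_{ij}(\vartheta^\circ)$.*

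*Proof.* (a) By (S.2),
$$
D_j/\eta=(2\pi)^{d/2}g_j^d\lambda_j+O_\ell(n\epsilon).
$$
Therefore $\sum D_jX_j/\sum D_j$ and $\sum g_j^dX_j/\sum g_j^d$ both equal $\mu_\ell+O_\ell(\epsilon)$. The convex criterion defining $\widehat\beta_0$ thus has gradient $O_\ell(\epsilon)$ at $\beta$. On $|b-\beta|\le1$, its Hessian is at least $e^{-C\ell}$ times the sample covariance of the retained covariates. This gives the bound for $\widehat\beta_0$, and then that for $\widehat\lambda_j$. The average of the $\widehat\lambda_j$ is $|V|\rho^d\{\|f\|_2^2+O_\ell(\epsilon)\}$, which gives the claims about centers.

(b) If $\lambda_i\ge n/\Lambda$, then (S.2) and a Gaussian integral give, for all $j\ne i$,
$$
\Big(1+\frac{\widehat g_i^2}{\widehat g_j^2}\Big)^{d/2}\frac{D_{ij}}{D_i}=\exp\Big\{-\frac{|z_i-z_j|^2}{2(g_i^2+g_j^2)}\Big\}+O_\ell(\epsilon).
$$
If either $\widehat q_{ij}$ or $|z_i-z_j|^2$ is at most $16R^2$, both sides exceed $1/\Lambda$. Taking logarithms then gives
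$$
\widehat q_{ij}=|z_i-z_j|^2+O_\ell(\epsilon). \tag{S.3}
$$
The case $i=c$ proves the inclusions. The counts follow from (S.2) for balls of radius $2R$.

(c) Hölder continuity gives $\lambda_i=\lambda_c+O_\ell(n\epsilon)$ on $B_c$, so (S.3) holds throughout the chart. Hence $\widehat\Gamma_{ij}=(z_i-z_c)^\top(z_j-z_c)+O_\ell(\epsilon)$.

By (S.2), for each coordinate unit vector there is a node whose $z_j-z_c$ lies within $1/(4d)$ of it. The Gram matrix of these $d$ vectors has smallest eigenvalue at least $9/16$. Let $U$ have columns $z_k-z_c$, $k\in\mathcal A$. By the choice of $\mathcal A$, both $U^\top U$ and $\widehat\Gamma_{\mathcal A\mathcal A}$ have eigenvalues at least $1/2$. The inverse square root is Lipschitz on such matrices. The first claim follows with $O_c=(U^\top U)^{-1/2}U^\top$.

For the second claim, keep only nodes with $|z_k-z_c|\le1$ and apply (S.2). Take $u$ uniform on the unit ball and independent of $X$. The second-moment matrix of $(1,u^\top,|u|^2,X^\top)^\top$ under $E_\ell$ has smallest eigenvalue bounded away from zero, and rotating $u$ leaves its eigenvalues unchanged.

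(d) Let $\mathcal T$ be a Euclidean isometry minimizing $\sum_{j\in B_c}|\mathcal Tz_j-y_j|^2$, and set $\Delta_j^\circ=\mathcal Tz_j-y_j$. Then $p_{ij}=P_{ij}(\vartheta^\circ)$. The first-order conditions are $\sum_j\Delta_j^\circ=0$ and $\sum_j\Delta_j^{\circ\top}\Omega(y_j+\Delta^\circ_j)=0$ for all skew-symmetric $\Omega$. These say that $\Delta^\circ\perp\mathcal R$.

By minimality and (c), the affine map $z\mapsto\mathcal Tz-O_c(z-z_c)$ has sum of squares $O_\ell(n\epsilon^2)$ over the chart. As in (c), the Gram matrix of the vectors $(1,(z_j-z_c)^\top)^\top$ is at least $(n/\Lambda)I$. The coefficients of this affine map are therefore $O_\ell(\epsilon)$, and so is $\max_j|\Delta_j^\circ|$. ∎

**Lemma 3 (Left Inverse).** *If $\Delta\perp\mathcal R$, then $L_vP^{(1)}[(b,\Delta)]=(b,\Delta)$. The coefficient of $m_{kj}$ is $O_\ell(n^{-2})$ in $b^*$, and $O_\ell\{n^{-1}\mathbf 1(i=j)+n^{-2}\}$ in $\Delta_i^*$. Consequently, $\|L_vm\|_*\lesssim\|m\|_*$ for $*\in\{1,\infty\}$.*

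*Proof.* By construction,
$$
\sum_{k\in W}\omega_k\xi_k^\top=(0,I_d,0,0),\qquad \sum_{k\in W}\phi_k\xi_k^\top=(0,0,1,0),\qquad \sum_{k\in W}\psi_k\xi_k^\top=(0,0,0,I_p).
$$
For $m=P^{(1)}[(b,\Delta)]$, we have, including when $k=j$,
$$
m'_{kj}=|y_k-y_j|^2X_j^\top b-y_k^\top\Delta_k+y_k^\top\Delta_j+y_j^\top\Delta_k-y_j^\top\Delta_j.
$$
Thus $\sum_k\phi_km'_{kj}$ equals $X_j^\top b$ plus an affine function of $y_j$, and so $b^*=b$.

Next, $u_j=\Delta_j+My_j+u$, where $M=\sum_k\omega_k\Delta_k^\top$ and $u$ does not depend on $j$. Hence $\sum_{k\in W}u_k\omega_k^\top=M^\top+M$, and
$$
u'_j=\Delta_j+\tfrac12(M-M^\top)y_j+u.
$$
Projection onto $\mathcal R^\perp$ returns $\Delta$.

By Lemma 2, the weights $\omega_k,\phi_k,\psi_k$ are $O_\ell(1/n)$, and $\widehat p_{kj}\ge1/\Lambda$. The projection onto all affine functions of $y_j$ has diagonal entries $O_\ell(1/n)$ by Lemma 2(c). The projection onto the subspace $\mathcal R$ has no larger diagonal, so all its entries are $O_\ell(1/n)$. The coefficient bounds now follow from the formulas for $L_v$, and summing them gives the norm bounds. ∎

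**Lemma 4 (Weights).** *Let $\overline H_{ij}$ be the sum of $H_{cij}$ over all centers for which $(i,j)$ occurs in $\sum^c$. Then $|H_{cij}|\lesssim1/n$, and*
$$
\Big|\sum\nolimits^cH_{cij}P^{(1)}_{ij}[(0,\Delta)]\Big|\lesssim\epsilon\sum_{k\in B_c}|\Delta_k|\quad\text{for every }\Delta, \tag{S.4}
$$
$$
\sum_{i\ne j}\big|\overline H_{ij}-(X_j-\mu)w(t_{ij})\big|^2p_{ij}(1-p_{ij})=o_p(Nn). \tag{S.5}
$$

*Proof.* Use Lemma 2 and the Lipschitz continuity of $w_\ell$ and $G$ to replace the pilot quantities in $H_{cij}$ by their targets. Hoeffding's bound for the averages over $k$ then gives
$$
H_{cij}=\lambda_c^{-1}w_\ell(t_{ij})\chi(X_j,z_j-z_c)+O_\ell(\epsilon/n). \tag{S.6}
$$
The leading term is $O_\ell(1/n)$. It vanishes unless $z_i$ and $z_j$ both lie within $2\sqrt\ell e^{\ell|\beta|}\le R/2$ of $z_c$. Sums of this term may therefore be extended to all $i\in V_0$ and $j\in V$.

By (2.3) and (3.1), the coefficient of $\Delta_i-\Delta_j$ in (S.4) is
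$$
\lambda_c^{-1}\chi(X_j,z_j-z_c)\,\nabla G_{X_j}(z_i-z_j)^\top O_c^\top+O_\ell(\epsilon/n).
$$
Factor out $O_c^\top$ and apply (S.2) twice.

- For fixed $j$, the sum over $i$ is $O_\ell(\epsilon)$, because $\int\nabla G_x=0$.
- For fixed $i$, the integral in (S.2) is the derivative of $E_\ell\{\chi(X,\cdot)*G_X\}$ at $z_i-z_c$. It is zero by (2.4), so the sum over $j$ is also $O_\ell(\epsilon)$.

This proves (S.4).

For $i\in V_0$ and $j\in V$, summing (S.6) over centers gives
$$
\overline H_{ij}=w_\ell(t_{ij})K_j+O_\ell(\epsilon),\qquad K_j=\sum_{c\text{ center}}\lambda_c^{-1}\chi(X_j,z_j-z_c).
$$
The error term occurs only for the $O_\ell(Nn)$ pairs that share a chart. It contributes $o(Nn)$ to (S.5).

If some term of $K_j$ is nonzero, then $\lambda_j\ge n/\Lambda$, and every contributing center has $\lambda_c^{-1}=\lambda_j^{-1}+O_\ell(\epsilon/n)$. Take absolute values, extend the sum to all $c\in V$ and apply (S.2) around $j$. Since $G\ge0$,
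$$
|K_j|\le\int|\chi(X_j,u)|\,du+o(1)\le C(1+|X_j|).
$$
If $f(Z_j)\ge3\|f\|_2^2/\ell$, every retained node within distance $R$ of $z_j$ is a center. In that case (S.2) and (2.4) give $K_j=X_j-\mu+o(1)$ uniformly.

Call a pair exceptional if $i\notin V_0$, $|X_j|>\ell$, $t_{ij}>\ell-1$ or $f(Z_j)<3\|f\|_2^2/\ell$. Up to $o(Nn)$, the sum in (S.5) is at most
$$
C\sum_{i\ne j}(1+|X_j|)^2w(t_{ij})^2p_{ij}\{o(1)+\mathbf 1(\text{exceptional})\}.
$$
The expectation of this bound given $\mathbb X$ is at most
$$
Cn\sum_j(1+|X_j|)^2g_j^d\,\{o(1)+1-|V_0|/N+\mathbf 1(|X_j|>\ell)\}=o_p(Nn).
$$
Here we used that $f$ is bounded and that $P\{f(Z)<3\|f\|_2^2/\ell\}\to0$. ∎

**Lemma 5 (Bias Correction).** *Let $r=\epsilon^{1/2}$ and*
$$
\mathrm{Rem}_{ij}=p_{ij}-\widehat p_{ij}-P^{(1)}_{ij}[\vartheta^\circ]-Q_{ij}[\vartheta^\circ,\dots,\vartheta^\circ].
$$
*Then $|\mathrm{Rem}_{ij}|\lesssim r^{\ell+1}$. Moreover,*
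$$
\mathcal D=\sum_c\big(\Xi_c[\widehat\vartheta_1,\dots,\widehat\vartheta_\ell]-\Xi_c[\vartheta^\circ,\dots,\vartheta^\circ]\big)
$$
*satisfies $E(\mathcal D\mid\mathcal F)=o(1)$ and $\operatorname{tr}\operatorname{Var}(\mathcal D\mid\mathcal F)\lesssim Nn\epsilon$.*

*Proof.* **Step 1: contraction.** The function $P_{ij}$ extends to an entire function of the $p+2d$ coordinates of $(b,\Delta_i,\Delta_j)$. On the complex unit polydisc, its exponent is at most $e^{C\ell}$ in modulus. By Cauchy's estimate, all its Taylor coefficients are bounded by a single $\Lambda$.

There are at most $(p+2d)^k$ monomials of degree $k$, and $\|\vartheta^\circ\|_\infty\le r/4$. This gives the remainder bound. It also gives, uniformly in $k\le\ell$,
$$
|P^{(k)}_{ij}[\vartheta^1,\dots,\vartheta^k]|\lesssim\prod_{m\le k}(|b^m|+|\Delta_i^m|+|\Delta_j^m|).
$$
Consider two lists $\boldsymbol\vartheta=(\vartheta^m)_{m\le\ell}$ and $\widetilde{\boldsymbol\vartheta}=(\widetilde\vartheta^m)_{m\le\ell}$ whose entries have $\|\cdot\|_\infty\le r$. Every term of $Q$ has degree at least two. Changing one argument at a time gives $\|Q[\boldsymbol\vartheta]-Q[\widetilde{\boldsymbol\vartheta}]\|_*\lesssim r\max_m\|\vartheta^m-\widetilde\vartheta^m\|_*$ for $*\in\{1,\infty\}$.

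Put $\tau=\epsilon^{1/3}$, so that $\Lambda r\le\tau$. Lemmas 3 and 4 yield
$$
\|L_v(Q[\boldsymbol\vartheta]-Q[\widetilde{\boldsymbol\vartheta}])\|_*\le\tau\max_m\|\vartheta^m-\widetilde\vartheta^m\|_*, \tag{S.7}
$$
$$
|\Xi_c[\boldsymbol\vartheta]-\Xi_c[\widetilde{\boldsymbol\vartheta}]|\lesssim nr\max_m\|\vartheta^m-\widetilde\vartheta^m\|_1. \tag{S.8}
$$
By Lemma 3, the recursion (3.2) can be written as
$$
\widehat\vartheta_v-\vartheta^\circ=L_v(a-p)+L_v\big(Q[\vartheta^\circ,\dots,\vartheta^\circ]-Q[\widehat\vartheta_{v1},\dots,\widehat\vartheta_{v\ell}]\big)+L_v\mathrm{Rem}, \tag{S.9}
$$
where $\|L_v\mathrm{Rem}\|_\infty\le r^\ell$.

**Step 2: mean.** Given $\mathcal F$, the estimate $\widehat\vartheta_v$ depends only on folds whose words begin with $v$. Thus $\widehat\vartheta_{v1},\dots,\widehat\vartheta_{v\ell}$ are conditionally independent. By multilinearity, conditional expectation passes into each argument of $Q$, and likewise of $\Xi_c$.

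Let $x_k$ be the largest value of $\|E(\widehat\vartheta_v\mid\mathcal F)-\vartheta^\circ\|_\infty$ over words of length $\ell+1-k$. Then $x_0\le r/4$. By (S.7), (S.9) and induction,
$$
x_k\le\tau x_{k-1}+r^\ell\le r/2.
$$
Hence $x_\ell\le3\epsilon^{\ell/3}$. By (S.8), $|E(\mathcal D\mid\mathcal F)|\lesssim Nn\epsilon^{\ell/3}$. This is $o(1)$ because $\ell\to\infty$.

**Step 3: variance.** Let $\mathcal G$ be the event that $\|L_v(a-p)\|_\infty\le r/4$ for all charts and words. By Lemma 3, the squared coefficients of each coordinate of $L_v$ add up to $O_\ell(1/n)$. Hoeffding's inequality gives
$$
P(\mathcal G^c\mid\mathcal F)\le N^3e^{-n\epsilon/\Lambda}\le\exp(-N^{\delta/3}).
$$
On $\mathcal G$, induction in (S.9) gives $\|\widehat\vartheta_v-\vartheta^\circ\|_\infty\le r/2$ for every $v$.

We also need a bound outside $\mathcal G$. For one fixed $\Lambda$, (3.2) always gives
$$
\log(1+\|\widehat\vartheta_v\|_\infty)\le\log\Lambda+\ell\max_m\log(1+\|\widehat\vartheta_{vm}\|_\infty).
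$$
Since $\ell^{\ell+1}\log\Lambda=N^{o(1)}$, it follows that $|\mathcal D|\le\exp(N^{o(1)})$.

Now resample one link $a_{kj}$ with $k\in V_v$, and suppose $\mathcal G$ holds both before and after. Only the $O_\ell(n)$ charts containing $k$ and $j$ are affected. In each, $\widehat\vartheta_v$ changes by $O_\ell(n^{-2})$ in $\|\cdot\|_1$. The only other estimates that change are indexed by prefixes of $v$, and by (S.7) they change by no more. By (S.8), $\mathcal D$ changes by
$$
O_\ell(n\cdot nr\cdot n^{-2})=O_\ell(r).
$$

The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance of a function of independent variables by half the sum of the expected squared changes under resampling. Only $O_\ell(Nn)$ links can affect $\mathcal D$. Therefore
$$
\operatorname{tr}\operatorname{Var}(\mathcal D\mid\mathcal F)\lesssim Nn\,r^2+\exp(N^{o(1)}-N^{\delta/3})\lesssim Nn\epsilon. \qquad ∎
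$$

### S2. Proofs of the Theorems

#### S2.1. Proof of Theorem 1

By Lemma 2, $\widehat t_{ij}\widehat p_{ij}=t_{ij}p_{ij}+O_\ell(\epsilon)$ in every chart. Also, $t_{ij}p_{ij}=w(t_{ij})p_{ij}(1-p_{ij})$. Hence
$$
J=\sum_{i\ne j}\overline H_{ij}\,w(t_{ij})p_{ij}(1-p_{ij})X_j^\top+O_\ell(Nn\epsilon).
$$
By (S.5), (S.1) and the Cauchy–Schwarz inequality, replacing $\overline H_{ij}$ by $(X_j-\mu)w(t_{ij})$ changes this sum by $o_p(Nn)$. Since $E\{g(X)^d(X-\mu)X^\top\}=\Sigma$, (S.1) gives $J/(Nn)\to_p\mathbf I$.

Next, substitute the expansion of $p_{ij}-\widehat p_{ij}$ from Lemma 5 into (3.3). The terms $P^{(1)}_{ij}[(\beta-\widehat\beta_0,0)]$ contribute exactly $J(\beta-\widehat\beta_0)$. Therefore
$$
J(\widehat\beta_{\rm eff}-\beta)=\sum_{i\ne j}\overline H_{ij}(a_{ij}-p_{ij})-\mathcal D+\sum_c\sum\nolimits^cH_{cij}\mathrm{Rem}_{ij}.
$$
By Lemma 5, $\mathcal D=o_p(\sqrt{Nn})$ and the last sum is $O_\ell(Nn\,r^{\ell+1})=o(1)$.

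The weights $\overline H_{ij}$ are $\mathcal F$-measurable and vanish for $i\notin V_0$. By (S.5) and the conditional Chebyshev inequality, the first sum differs by $o_p(\sqrt{Nn})$ from the part of $S_N$ with $i\in V_0$. Given $\mathbb X$, the rest of $S_N$ has second moment at most
$$
Cn(1-|V_0|/N)\sum_j(1+|X_j|)^2g_j^d=o_p(Nn).
$$
This proves (3.4). Finally, $S_N=(-\mu,I_p)\widetilde S_N$, so Lemma 1 gives $S_N/\sqrt{Nn}\xrightarrow{d}N(0,\mathbf I)$. ∎

#### S2.2. Proof of Theorem 2

For part 1, we use the classical characteristic function argument (Bickel et al., 1993, Section 2.3). Take $h_0=-\mu^\top h$. By Lemma 1, the log-likelihood ratio is $h^\top S_N/\sqrt{Nn}-h^\top\mathbf Ih/2+o_p(1)$.

The pair $(\sqrt{Nn}(\widetilde\beta-\beta),S_N/\sqrt{Nn})$ is tight. Let $(\Theta,S)$ be any subsequential limit. Regularity and Le Cam's third lemma give, for real $u$ and $h$,
$$
E\exp\{\mathrm iu^\top(\Theta-h)+h^\top S-h^\top\mathbf Ih/2\}=Ee^{\mathrm iu^\top\Theta}.
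$$
The left side is entire in $h$, so we may put $h=-\mathrm i\,\mathbf I^{-1}u$. This gives
$$
Ee^{\mathrm iu^\top\Theta}=e^{-u^\top\mathbf I^{-1}u/2}\,Ee^{\mathrm iu^\top(\Theta-\mathbf I^{-1}S)},
$$
which is the convolution statement. If $\Theta\sim N(0,\mathbf I^{-1})$, then $\Theta=\mathbf I^{-1}S$ almost surely. This holds for every subsequential limit, so $\widetilde\beta$ satisfies (3.4).

Part 2 is the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For a locally asymptotically normal sequence with information $\widetilde{\mathbf I}$, it bounds the local minimax risk for $h$ below by the expected loss under a centered normal law. The covariance of that law is the lower-right $p\times p$ block of $\widetilde{\mathbf I}^{-1}$, which equals $\mathbf I^{-1}$.

For part 3, (3.4) remains valid under $P_{h_0,h}$ by contiguity. The limiting covariance of $S_N/\sqrt{Nn}$ with the log-likelihood ratio is
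$$
\kappa_d\|f\|_2^2E\{g(X)^d(X-\mu)(h_0+X^\top h)\}=\mathbf Ih.
$$
Le Cam's third lemma gives $\sqrt{Nn}(\widehat\beta_{\rm eff}-\beta)\xrightarrow{d}N(h,\mathbf I^{-1})$ under $P_{h_0,h}$. ∎

#### S2.3. Proof of Theorem 3

Let $x=\max(\pi_1,\pi_2)$, $y=\min(\pi_1,\pi_2)$ and $q=xy$. Then $x^2+y^2=1$, $q\le1/2$, and
$$
m:=g_1\pi_2=g_2\pi_1=x\min(g_1,g_2).
$$
Put $h=1+q(x+y)=1+q\sqrt{1+2q}$ and $k=h-2q^2>0$. Symmetrizing (4.1) in the two nodes gives $\mathbf H_{\rm re}=2^{-3/2}E(mh\mathbf D)$ and $\mathbf M_{\rm re}=2^{-3/2}E(mk\mathbf D)$. By the matrix Cauchy–Schwarz inequality,
$$
\mathbf V_{\rm re}^{-1}\preceq2^{-3/2}E(mh^2k^{-1}\mathbf D). \tag{S.10}
$$
Since $x\le1-y^2/2$ and $x^3y\le3\sqrt3/16$,
$$
xh=x+x^2y^2+x^3y\le1+\frac{y^2}2-y^4+\frac{3\sqrt3}{16}\le\frac{17+3\sqrt3}{16}<\sqrt2.
$$
The ratio $4q^2/h$ increases with $q$, so it is at most $2-\sqrt2$. Adding the two bounds gives $xh+4q^2/h\le2$, that is, $xh^2\le2k$. Thus $mh^2/k\le2\min(g_1,g_2)$.

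For $u\in\mathbb R^p$, let $Y_i=u^\top(X_i-\mu)$. We have
$$
E\{\min(g_1,g_2)Y_1Y_2\}=\int_0^\infty[E\{Y_1\mathbf 1(g_1>t)\}]^2dt\ge0.
$$
Therefore $E\{\min(g_1,g_2)(Y_1-Y_2)^2\}\le2E(g_1Y_1^2)=2u^\top\Sigma u$. By (S.10),
$$
\mathbf V_{\rm re}^{-1}\preceq\sqrt2\,\Sigma=\frac2{3\zeta(5/2)}\mathbf I.
$$
The first claim follows because $\zeta(5/2)=1.3414\ldots>4/3$.

At $\beta=0$, the quantities $m,h,k$ are constant, so (S.10) is an equality. There $mh^2/k=1+2^{-1/2}$ and $E\mathbf D=2\Sigma$, which gives the second claim. ∎

#### S2.4. Proof of Theorem 4

We construct a variable that is correlated with the oracle score but orthogonal to every bounded function of the observed data. Let $S$ and $Y_j$ be the first coordinates of $S_N$ and $X_j-\mu$. The variable $Y_j$ takes both signs, since it is nondegenerate and $E(g_j^dY_j)=0$. Define
$$
\varphi_j=\frac{\mathbf 1(Y_j>0)}{P(Y_j>0)}-\frac{\mathbf 1(Y_j<0)}{P(Y_j<0)},\qquad \nu(u)=ue^{-|u|^2},\qquad v_j=\varphi_j\sum_{k\ne j}\nu(z_j-z_k).
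$$
Then $E\varphi_j=0$, and $\varphi_jY_j$ is nonnegative and not almost surely zero.

Let $q$ be the joint density of $(A,z_1,\dots,z_N)$ given $\mathbb X$, and put $T=q^{-1}\sum_j\operatorname{div}_{z_j}(qv_j)$. For each value of $A$, the field $qv_j$ is smooth with Gaussian decay, so its divergence integrates to zero. Hence
$$
E(T\mid A,\mathbb X)=0.
$$
Differentiation gives $T=T_1+T_2$, where
$$
T_1=\sum_{j\ne k}\varphi_j\{\operatorname{div}\nu(z_j-z_k)-\rho Z_j^\top\nu(z_j-z_k)\},\qquad
T_2=\sum_{i\ne j}\frac{a_{ij}-p_{ij}}{1-p_{ij}}\cdot\frac{(z_i-z_j)^\top(v_j-v_i)}{g_j^2}.
$$
Here $n$ is bounded. The variable $T_1$ is centered, and the index count used for (S.1) gives $ET_1^2=O(N)$. Also, $E(|v_j-v_i|^2\mid z_i,z_j,\mathbb X)\le C$. It follows that
$$
ET_2^2=E\sum_{i\ne j}w(t_{ij})p_{ij}g_j^{-2}|v_j-v_i|^2=O(N).
$$
Conditioning on $(\mathbb X,\mathbb Z)$ gives
$$
E(TS)=E\sum_{i\ne j}Y_jw(t_{ij})p_{ij}g_j^{-2}(z_i-z_j)^\top(v_j-v_i).
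$$
The terms with $v_i$ vanish, because $X_i$ enters them only through $\varphi_i$. In $v_j$, a summand with $k\ne i$ has conditional mean $O(\rho^{d+1})$ given $(z_i,z_j,\mathbb X)$, since $\nu$ is odd and $f$ is Lipschitz. These summands contribute $O(N^3\rho^{2d+1})=o(N)$. The summands with $k=i$ give
$$
E(TS)=-Nn\|f\|_2^2\,E\Big\{\varphi_1Y_1g_1^d\int|u|^2w(|u|^2)e^{-(1/2+g_1^2)|u|^2}du\Big\}+o(N).
$$
Thus $|E(TS)|\ge c_1N$ for some $c_1>0$ and all large $N$.

Suppose a regular estimator based on $(A,\mathbb X)$ had limit $N(0,\mathbf I^{-1})$. By Theorem 2, $S/\sqrt{Nn}=U_N+o_p(1)$ for some function $U_N$ of $(A,\mathbb X)$. By Lemma 1, $S^2/(Nn)$ is uniformly integrable. Let $U_N^M$ be $U_N$ truncated to $[-M,M]$. Then
$$
\lim_{M\to\infty}\limsup_{N\to\infty}\|S/\sqrt{Nn}-U_N^M\|_{L^2}=0.
$$
On the other hand, $E(TU_N^M)=0$, so
$$
\frac{c_1N}{\sqrt{Nn}}\le\big|E\{T(S/\sqrt{Nn}-U_N^M)\}\big|\le C\sqrt N\,\|S/\sqrt{Nn}-U_N^M\|_{L^2}.
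$$
Since $n\to C_\alpha$, this is a contradiction for large $M$. ∎
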